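# A Short Proof of Strong Convergence for an Inertial Self-Adaptive Method for Split Variational Inclusion and Common Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ngwepe, Jolaoso, Aphane and Adenekan proposed an inertial viscosity method for finding a solution of a split variational inclusion that is also a common fixed point of finitely many multivalued demicontractive mappings. We give a short, self-contained proof of their strong convergence theorem in real Hilbert spaces. We keep their assumptions on the operators, including demiclosedness and strict fixed points. We also keep their control conditions, including a stepsize condition that their proof uses but their statement omits; an example shows that it cannot be dropped. The proof shows that, outside any ball around the solution, the distance to the solution eventually drops by a fixed multiple of the viscosity parameter at each step. It needs no preliminary proof of boundedness, no lemma on real sequences, and no division into monotone and non-monotone cases.

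**Keywords:** split variational inclusion; demicontractive mapping; inertial term; viscosity approximation; strong convergence

**MSC:** 47J25; 47H05; 65K15

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $m_j:H_j\to2^{H_j}$ ($j=1,2$) be maximal monotone, and let $B:H_1\to H_2$ be bounded and linear. The split variational inclusion problem (SVIP) [1,2] asks for $a\in H_1$ such that

$$0\in m_1(a)\quad\text{and}\quad 0\in m_2(Ba).$$

Byrne et al. [2] solved it by a resolvent iteration whose stepsize depends on $\|B\|$. Tang [3] removed this dependence with a self-adaptive rule, similar to that of López et al. [4] for split feasibility. Alakoya et al. [5] added an inertial term, a fixed point constraint, and the viscosity step of Moudafi [6] and Marino and Xu [7]. In 2023, Ngwepe et al. [8] treated finitely many multivalued demicontractive mappings. Their strong convergence result [8, Theorem 1] is the subject of this paper.

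The proof in [8] follows the usual plan. It shows that the iterates are bounded and derives a recursion for the squared distance to the solution. It then treats two cases, one by a recursion lemma of the type of Xu's [9] and the other by Maingé's index construction [10].

The shortest route known to us for theorems of this kind replaces the two cases by the lemma of Saejung and Yotkaew [11] or that of He and Yang [12]. Boundedness and the squared recursion must still be established, and the case analysis moves into the proof of the lemma. There are also general theorems for strongly quasinonexpansive sequences, such as that of Aoyama and Kohsaka [13], but citing one leaves the limit argument to that theorem. Recently, Barros et al. [14, Lemma 3.1] analysed Halpern's iteration in $\mathbb R^n$ through a scalar lemma proved by a level-crossing argument, again for iterates first shown to be bounded.

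We work instead with the unsquared distance $s_n=\|a_n-p\|$ from the iterate $a_n$ to the intended limit $p$. Under the assumptions of Section 3, we find $\mu>0$ such that, for every $\delta>0$,

$$s_{n+1}\le\max\{2\delta,\ s_n-\mu\delta\lambda_n\}\quad\text{for all large }n,\tag{1}$$

where $\lambda_n$ is the viscosity parameter. Since $\sum\lambda_n=\infty$, convergence follows at once. At the indices where (1) fails, a single inequality bounds the iterates, makes the residuals vanish, and gives a contradiction.

Several ingredients are known. Estimates of the form (1) are classical for subgradient methods with divergent-series stepsizes [15]. Examining only the indices where the distance fails to drop is the idea behind [10–12,14]. Lemma 2 below is the usual verification of strong quasinonexpansiveness (compare [13]), and its estimates are essentially those of [3,8]. Our contribution is the arrangement of the limit argument, which removes the boundedness step, the squared recursion and the sequence lemmas together.

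## 2. Preliminaries

Let $X$ be a real Hilbert space, and write $\to$ and $\rightharpoonup$ for strong and weak convergence. We use only textbook facts [16], chiefly Minty's theorem, the contraction principle, and the weak sequential compactness of bounded sets. The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $p=P_Ca$ if and only if $p\in C$ and $\langle a-p,q-p\rangle\le0$ for all $q\in C$. We also use the identity

$$\|a-p\|^2-\|b-p\|^2=2\langle a-b,a-p\rangle-\|a-b\|^2.\tag{2}$$

**Resolvents.** Let $m$ be maximal monotone and $\beta>0$. By Minty's theorem, $J=(I+\beta m)^{-1}$ is single-valued and defined on all of $X$. Put $R=I-J$, so that $Ra=0$ if and only if $0\in m(a)$. Since $Ra/\beta\in m(Ja)$, monotonicity gives $\langle Ra-Rb,Ja-Jb\rangle\ge0$, that is,

$$\langle Ra-Rb,a-b\rangle\ge\|Ra-Rb\|^2.\tag{3}$$

Thus $R$ is nonexpansive. It is also demiclosed at zero: if $b_n\rightharpoonup a$ and $Rb_n\to0$, then taking $b=b_n$ in (3) and passing to the limit gives $Ra=0$.

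**Demicontractive mappings.** Let $CB(X)$ denote the nonempty closed bounded subsets of $X$, with Hausdorff metric $\mathcal H$. A mapping $S:X\to CB(X)$ is *$k$-demicontractive*, where $k\in[0,1)$, if $\operatorname{Fix}(S)=\{q:q\in Sq\}$ is nonempty and

$$\mathcal H(Sa,Sq)^2\le\|a-q\|^2+k\operatorname{dist}(a,Sa)^2\qquad(a\in X,\ q\in\operatorname{Fix}(S)).$$

We say that $I-S$ is *demiclosed at zero* if $b_n\rightharpoonup q$ and $\operatorname{dist}(b_n,Sb_n)\to0$ imply $q\in Sq$.

**Strongly monotone mappings.** Let $D:X\to X$ be $L$-Lipschitz with $\langle Da-Db,a-b\rangle\ge\eta\|a-b\|^2$ for all $a,b$, and let $0<\gamma<\eta$. Expanding the square, as in Yamada [17], gives

$$\|(I-tD)a-(I-tD)b\|^2\le(1-2\eta t+L^2t^2)\|a-b\|^2\qquad(t>0).$$

Consequently,

$$I-tD\ \text{ is $(1-\gamma t)$-Lipschitz for }\ 0<t\le t_0:=\min\Big\{\frac{2(\eta-\gamma)}{L^2},\frac1{2\gamma}\Big\}.\tag{4}$$

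## 3. Main Results

Let $H_1,H_2,m_1,m_2,B$ be as in the Introduction. We make the following assumptions.

- **(A1)** For $i=1,\dots,r$, the mapping $S_i:H_1\to CB(H_1)$ is $k_i$-demicontractive, $I-S_i$ is demiclosed at zero, and $S_iq=\{q\}$ for all $q\in\operatorname{Fix}(S_i)$. Put $k=\max_ik_i$.
- **(A2)** The set $\Gamma=\{q:0\in m_1(q),\ 0\in m_2(Bq)\}\cap\bigcap_{i=1}^r\operatorname{Fix}(S_i)$ is nonempty.
- **(A3)** The mapping $g:H_1\to H_1$ is a contraction with constant $\sigma\in(0,1)$, the mapping $D:H_1\to H_1$ is Lipschitz and $\eta$-strongly monotone, and $0<\xi<\eta/\sigma$.

In particular, $D$ may be any strongly positive bounded linear operator with coefficient $\eta$. Fix $\beta>0$, put $J_j=(I+\beta m_j)^{-1}$, and define

$$f(a)=\tfrac12\|(I-J_2)Ba\|^2,\qquad T(a)=B^*(I-J_2)Ba,\qquad H(a)=(I-J_1)a.$$

The maps $T$ and $H$ are Lipschitz by (3).

---

**Algorithm 1** ([8, Algorithm 11]).

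**Step 0.** Take $a_0,a_1\in H_1$ and $\alpha>3$. For $n\ge1$, take $\eta_n\in(0,4)$, $\lambda_n\in(0,1)$, $\epsilon_n\ge0$, and weights $\rho_{n,i}\ge0$ with $\sum_{i=0}^r\rho_{n,i}=1$.

**Step 1.** Put $v_n=a_n+\theta_n(a_n-a_{n-1})$, where

$$0\le\theta_n\le\min\Big\{\frac{n-1}{n+\alpha-1},\ \frac{\epsilon_n}{\max\{\|a_n-a_{n-1}\|,\ n^2\|a_n-a_{n-1}\|^2\}}\Big\}.$$

The second entry is omitted if $a_n=a_{n-1}$.

**Step 2.** With $\Delta_n=\|T(v_n)\|^2+\|H(v_n)\|^2$, put $\tau_n=\eta_nf(v_n)/\Delta_n$ (and $\tau_n=0$ if $\Delta_n=0$). Compute

$$u_n=v_n-\tau_nT(v_n),\qquad b_n=J_1u_n.$$

**Step 3.** Pick $\chi_{n,i}\in S_ib_n$ and compute

$$z_n=\rho_{n,0}b_n+\sum_{i=1}^r\rho_{n,i}\chi_{n,i},\qquad a_{n+1}=\lambda_n\xi g(a_n)+(I-\lambda_nD)z_n.$$

---

The control conditions are:

- **(C1)** $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$;
- **(C2)** $\liminf_n(\rho_{n,0}-k)\rho_{n,i}>0$ for $i=1,\dots,r$;
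- **(C3)** $\epsilon_n/\lambda_n\to0$;
- **(C4)** $\liminf_n\eta_n(4-\eta_n)>0$.

From Step 1 we need only the bound $\|v_n-a_n\|\le\epsilon_n$.

**Remark 1.** Condition (C4) is missing from the statement of [8, Theorem 1], but the proof there invokes $\inf_n\eta_n(4-\eta_n)>0$ just after its formula (45). Example 1 below shows that the statement is false without such a condition.

We have also corrected three slips. The positive lower bound placed on $\lambda_n$ and $\epsilon_n$ in [8] contradicts (C1) and (C3), so it is dropped. The weights are summed from $i=0$, and a single resolvent parameter is used, as in the computations of [8].

### Convergence Analysis

Throughout this subsection, (A1)–(A3) and (C1)–(C4) hold. Fix $\gamma\in(\xi\sigma,\eta)$, let $t_0$ be as in (4), and put $\mu=\gamma-\xi\sigma>0$.

**Lemma 1.** *A point $q$ lies in $\Gamma$ if and only if, for all $a\in H_1$, all $i$ and all $\chi\in S_ia$,*

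$$\langle T(a),a-q\rangle\ge2f(a),\qquad\langle H(a),a-q\rangle\ge\|H(a)\|^2,\qquad2\langle a-\chi,a-q\rangle\ge(1-k)\|a-\chi\|^2.\tag{5}$$

*The set $\Gamma$ is closed and convex. There is exactly one $p\in\Gamma$ with*

$$\langle(D-\xi g)p,\ p-q\rangle\le0\quad\text{for all }q\in\Gamma,\tag{6}$$

*and it is the unique solution of $p=P_\Gamma(I-D+\xi g)(p)$.*

**Proof.** Let $q\in\Gamma$. The first two inequalities in (5) are (3), applied to $I-J_2$ at $Ba,Bq$ and to $I-J_1$ at $a,q$. Since $S_iq=\{q\}$, we have

$$\|\chi-q\|^2\le\mathcal H(S_ia,S_iq)^2\le\|a-q\|^2+k\|a-\chi\|^2,$$

which is the third inequality by (2). Conversely, taking $a=q$ in (5) gives $f(q)=0$, $H(q)=0$ and $S_iq=\{q\}$, so $q\in\Gamma$.

The inequalities (5) are affine and continuous in $q$, so $\Gamma$ is closed and convex. For every $t>0$, the solutions of (6) in $\Gamma$ are exactly the fixed points of $P_\Gamma(I-tD+t\xi g)$. For $t=t_0$ this map is a contraction with constant $1-\mu t_0$, by (4). Hence $p$ exists and is unique, and $t=1$ gives the last assertion. ∎

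From now on $p$ denotes this point, and

$$d_n=\|v_n-p\|-\|z_n-p\|.$$

**Lemma 2.** *We have $d_n\ge0$ for all large $n$. Suppose that, along an infinite set of indices, $v_n\rightharpoonup q$ and $d_n\to0$. Then $q\in\Gamma$, and $z_n-v_n\to0$ along that set.*

**Proof.** Put $c_n=f(v_n)^2/\Delta_n$, with $c_n=0$ if $\Delta_n=0$. In the latter case $f(v_n)=0$ by (5). So for every $n$,

$$f(v_n)^2=c_n\Delta_n,\qquad\tau_nf(v_n)=\eta_nc_n,\qquad\|v_n-u_n\|^2\le\eta_n^2c_n.\tag{7}$$

Put $Q_n=\sum_{i=1}^r\rho_{n,i}\|b_n-\chi_{n,i}\|^2$. Since $b_n-z_n=\sum_{i=1}^r\rho_{n,i}(b_n-\chi_{n,i})$, the Cauchy–Schwarz inequality gives $\|b_n-z_n\|^2\le(1-\rho_{n,0})Q_n$.

Apply (2) to the three moves $v_n\mapsto u_n\mapsto b_n\mapsto z_n$, using the three inequalities (5) at the point $p$ in turn:

$$
\begin{aligned}
\|v_n-p\|^2-\|u_n-p\|^2&\ge4\tau_nf(v_n)-\eta_n^2c_n=\eta_n(4-\eta_n)c_n,\\
\|u_n-p\|^2-\|b_n-p\|^2&\ge\|u_n-b_n\|^2,\\
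\|b_n-p\|^2-\|z_n-p\|^2&\ge(1-k)Q_n-(1-\rho_{n,0})Q_n=(\rho_{n,0}-k)Q_n.
\end{aligned}
$$

By (C2), the right sides are nonnegative for large $n$. Adding the three inequalities shows, for such $n$, that $d_n\ge0$ and

$$\eta_n(4-\eta_n)c_n+\|u_n-b_n\|^2+\sum_{i=1}^r(\rho_{n,0}-k)\rho_{n,i}\|b_n-\chi_{n,i}\|^2\le2\|v_n-p\|\,d_n.\tag{8}$$

Along the given indices, $v_n$ is bounded, and hence so is $\Delta_n$. By (8), (C2) and (C4), the quantities $c_n$, $u_n-b_n$ and $b_n-\chi_{n,i}$ tend to zero. By (7), so do $f(v_n)$ and $v_n-u_n$. Therefore $z_n-v_n\to0$, and

$$u_n\rightharpoonup q,\qquad Bv_n\rightharpoonup Bq,\qquad b_n\rightharpoonup q,$$

$$(I-J_1)u_n\to0,\qquad(I-J_2)Bv_n\to0,\qquad\operatorname{dist}(b_n,S_ib_n)\to0.$$

Demiclosedness of $I-J_1$, $I-J_2$ and $I-S_i$ gives $q\in\Gamma$. ∎

**Theorem 1.** *Assume (A1)–(A3) and (C1)–(C4). Then every sequence $\{a_n\}$ generated by Algorithm 1 converges strongly to the unique point $p=P_\Gamma(I-D+\xi g)(p)$, which solves the variational inequality (6).*

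**Proof.** Put $s_n=\|a_n-p\|$ and $w=\xi g(p)-Dp$, and fix $\delta>0$. We claim that (1) holds. Otherwise there is an infinite set $N$ of indices with

$$s_{n+1}>2\delta\qquad\text{and}\qquad s_{n+1}>s_n-\mu\delta\lambda_n.\tag{9}$$

After discarding finitely many indices, $\lambda_n\le t_0$ and $d_n\ge0$ on $N$. For $n\in N$, take the inner product of

$$a_{n+1}-p=\big[(I-\lambda_nD)z_n-(I-\lambda_nD)p\big]+\lambda_n\xi\big[g(a_n)-g(p)\big]+\lambda_nw$$

with the unit vector $e_n=(a_{n+1}-p)/s_{n+1}$. Using (4), the bound $\|z_n-p\|\le s_n+\epsilon_n-d_n$, and $\gamma\lambda_n\le\frac12$, we get

$$
\begin{aligned}
s_{n+1}&\le(1-\gamma\lambda_n)(s_n+\epsilon_n-d_n)+\xi\sigma\lambda_ns_n+\lambda_n\langle w,e_n\rangle\\
&\le(1-\mu\lambda_n)s_n+\epsilon_n-\tfrac12d_n+\lambda_n\langle w,e_n\rangle.
\end{aligned}
$$

Comparing this with (9) and dividing by $\lambda_n$ gives

$$\mu s_n+\frac{d_n}{2\lambda_n}<\mu\delta+\frac{\epsilon_n}{\lambda_n}+\langle w,e_n\rangle\qquad(n\in N).\tag{10}$$

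The right side is bounded, by (C3) and $\|e_n\|=1$. Hence, along $N$, the points $a_n$ and $v_n$ are bounded and $d_n=O(\lambda_n)\to0$. Shrink $N$ so that $v_n\rightharpoonup q$ along it. In the rest of the proof of the claim, limits are taken along $N$.

By Lemma 2, $q\in\Gamma$ and $z_n-v_n\to0$. Moreover, $v_n-a_n\to0$, and $a_{n+1}-z_n=\lambda_n(\xi g(a_n)-Dz_n)\to0$ because $a_n$ and $z_n$ are bounded. So $a_{n+1}-a_n\to0$ and $a_{n+1}\rightharpoonup q$. By (6),

$$\langle w,a_{n+1}-p\rangle\to\langle w,q-p\rangle\le0.$$

Since $s_{n+1}>2\delta$, it follows that $\limsup\langle w,e_n\rangle\le0$. Now (10) gives $\limsup s_n\le\delta$. As $a_{n+1}-a_n\to0$, this contradicts $s_{n+1}>2\delta$, and the claim is proved.

Thus the inequality in (1) holds for all $n\ge n_0$, say. If $s_n>2\delta$ for all $n>n_0$, then $s_{n+1}\le s_n-\mu\delta\lambda_n$ for all $n\ge n_0$, which is impossible because $\sum\lambda_n=\infty$. So $s_n\le2\delta$ for some $n>n_0$, and then for every later $n$ by (1). Since $\delta$ was arbitrary, $a_n\to p$. ∎

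**Remark 2.** Lemma 2 is applied only along indices where $d_n=O(\lambda_n)$, and there the right side of (8) is $O(\lambda_n)$. The same proof therefore gives Theorem 1 with (C2) and (C4) replaced by the weaker conditions

$$\frac{(\rho_{n,0}-k)\rho_{n,i}}{\lambda_n}\to+\infty\quad(i=1,\dots,r),\qquad\frac{\eta_n(4-\eta_n)}{\lambda_n}\to+\infty.\tag{11}$$

For relaxed control conditions in Halpern's iteration, see also Yu and Wang [18].

## 4. Numerical Illustration

In the following example the iterates can be computed exactly. It shows that (C4) cannot simply be removed.

**Example 1.** Let $H_1=H_2=\mathbb R$, $B=D=I$, $m_1=0$, and let $m_2$ be the normal cone operator of $\{0\}$. Then $J_1=I$ and $J_2=0$. Take $r=1$, $S_1a=\{a\}$, $k=0$, $g\equiv1$, $\sigma=\frac12$ and $\xi=\eta=1$, so that $\Gamma=\{0\}$. Choose

$$\lambda_n=\frac1{n+1},\qquad\epsilon_n=\lambda_n^2,\qquad\theta_n=0,\qquad\rho_{n,0}=\rho_{n,1}=\frac12,\qquad\eta_n=\frac2n.$$

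Then (A1)–(A3) and (C1)–(C3) hold. For $a_n\ne0$ we have $\tau_n=1/n$ and $z_n=(1-1/n)a_n$, so

$$a_{n+1}=\frac{1+(n-1)a_n}{n+1}.$$

Starting from $a_0=a_1=\frac12$ gives $a_n=\frac12\notin\Gamma$ for every $n$.

Here $\eta_n(4-\eta_n)/\lambda_n\to8$. So the second condition in (11) cannot be weakened to a positive lower bound on that ratio.

## 5. Conclusions

Under (A1)–(A3) and (C1)–(C4), strong convergence of the method of Ngwepe et al. follows from the standard descent estimate (8) and the single inequality (10). Boundedness is needed only at the indices where (1) fails, and there (10) supplies it. The same argument allows a nonlinear Lipschitz, strongly monotone $D$ and the weaker control conditions (11).
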